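# The Capacity of Very Noisy Tournaments: Sharp Round Bounds for Approximate Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tournament, each player can play only one game per round. We determine, including the leading constant, how many rounds it takes to rank $n$ players approximately when games are very noisy. Suppose the stronger player wins each game independently with a known probability $(1+\Delta)/2$, and disregard mistakes between players whose true ranks differ by at most $\exp((\ln\ln n)^3)$. For every $b\in[0,1]$, we show that ranking all but $o(n^{1-b})$ players takes
$$(4+4b+o(1))\,\frac{\ln n}{\Delta^2}$$
rounds, where first $n\to\infty$ and then $\Delta\to0$. At $b=0$, this says that a tournament can run at the full Shannon capacity of its games, and here all but $o(n)$ players can even be ordered exactly. At $b=1$, it says that placing everybody takes twice as long as placing almost everybody. The lower bound also applies to exact ranking of all players, for which we do not prove a matching upper bound.

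**Keywords:** Tournaments; dueling bandits; noisy sorting; channel capacity

## 1. Introduction

Sports leagues and peer-graded courses must produce rankings from noisy comparisons, and both run on a calendar. A team cannot be copied, and it plays one game at a time. An organizer therefore pays for *rounds*, where a round is a set of games no two of which share a player.

Lin and Lu (2018) brought this measure to dueling bandits. In a linear model of winning probabilities, they showed that random matchings find a player who leads by $\Delta$ in $O(\Delta^{-2}\log(n/(\Delta\delta)))$ rounds, with error probability $\delta$. For peer grading they bounded the error of the whole ranking, but only with perfect graders. A basic question lies between these two results: how accurate a ranking can any mechanism extract from a given number of noisy rounds?

We study this question for pairwise games in the standard model of noisy sorting. The $n$ players have an unknown total order, and the stronger player wins each game independently with probability exactly $(1+\Delta)/2$, where $\Delta$ is known. A mechanism chooses each round adaptively and finally outputs an order. Its error $\mathrm{err}_d$ is the least number of players whose removal leaves no wrongly ordered pair with true ranks more than $d$ apart. Thus $\mathrm{err}_0$ is the Ulam distance from the truth, and $\mathrm{err}_d=0$ implies that every player is within $d$ places of its true rank.

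The total number of games is well understood. Feige et al. (1994) showed that exact sorting takes $\Theta(n\log n)$ games for fixed $\Delta$. Wang et al. (2022) bounded the leading constant, and Gu and Xu (2023) determined it. For small $\Delta$ their answer is about $2.5\,n\ln n/\Delta^2$ games, which implies a lower bound of about $5\ln n/\Delta^2$ rounds.

Much less is known about rounds. Without noise, $O(\log n)$ rounds suffice (Ajtai et al., 1983), and about $7.44\log_2 n$ suffice for most inputs (Leighton and Plaxton, 1998), against an information bound of $2\log_2 n$. With noise, Adler et al. (1994) studied the selection of a winner, and Leighton et al. (1997) gave fault-tolerant networks and PRAM algorithms without sharp constants. Work such as that of Braverman et al. (2016) allows a player many games per round. We know of no earlier result giving the leading constant for noisy ranking with one game per player per round.

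Our first result is that, for small $\Delta$, a tournament can use almost all the information its games can carry. A game carries about $\Delta^2/2$ nats, so each player's share is
$$\lambda=\Delta^2/4$$
per round. Sequential algorithms reach capacity by comparing players with pivots whose places are already known, and a tournament starts with no such pivots. A game between two equally uncertain players gives each of them only a third of the capacity, with the rest going into their correlation. In Section 2 we show that a Swiss-style pairing based on the joint posterior recovers this loss.

Our second result, in Section 3, is a mechanism that achieves $\mathrm{err}_d=o(n^{1-b})$ in $(4+4b+\eta)\ln n/\Delta^2$ rounds. Here $d=\exp((\ln\ln n)^3)$, $b\in[0,1]$, $\eta>0$ is arbitrary, and $\Delta$ is a constant that is small in terms of $\eta$. Most players advance together at capacity. The unlucky ones are detected promptly and then search for their places individually. It follows that $(4+\eta)\ln n/\Delta^2$ rounds suffice for $\mathrm{err}_0=o(n)$.

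Our final result, in Section 4, is a matching lower bound in the same regime, for every $b$ and every $d=n^{o(1)}$. In particular, it raises the constant for exact ranking from $5$ to $8$, so the optimal number of games cannot be packed into full rounds. Whether $8$ is attainable for exact ranking remains open. Our results are asymptotic, and we make no claim about computational efficiency.

We borrow several ideas. The individual search is a variant of that of Burnashev and Zigangirov (1974), and its retirement of used query points resembles the marking rule of Dereniowski et al. (2021). Our removal of posterior correlations adapts the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). Restarting from posterior quantiles is the idea of posterior matching (Shayevitz and Feder, 2011). The lower bound uses the change of measure behind the sphere-packing bound with feedback (Dobrushin, 1962).

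Throughout, the outcome of a game for a player is $Y=\pm1$, and $\mathrm E[Z;\mathcal A]$ denotes $\mathrm E[Z\mathbf 1_{\mathcal A}]$.

## 2. Rank Estimation at Capacity

In this section the players have independent strengths $\theta_x$, uniform on $[0,1]$. Only the order of the strengths affects the games. A *scheme* of size $m$ is a mechanism for $m$ such players that either rejects each player or accepts it with an estimate $\hat\theta_x\in[0,1]$. It is an $(\varepsilon,\sigma)$-*scheme* if every player $x$ satisfies
$$\Pr[x\text{ is rejected}]\le\varepsilon,\qquad \mathrm E\big[|\hat\theta_x-\theta_x|;\ x\text{ is accepted}\big]\le\sigma .$$
It is *uniform* if both bounds hold conditioned on $\theta_x=u$, for every $u$. Schemes begin by relabeling the players at random, so it suffices to check the bounds for a random player.

Our scheme pairs players with nearly identical posteriors, and restarts periodically from what it has learned. It has the following guarantee.

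**Theorem 1** *For every $\gamma>0$ there are $c,\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and all large $G$, there is a uniform $(G^{-c},1/G)$-scheme of size $\exp(O(\ln^2G))$ that takes at most $(1+\gamma)\ln G/\lambda$ rounds.*

The main step is a scheme of constant size, which we construct in Subsection 2.1.

**Lemma 2** *For all $\gamma,\varepsilon>0$ there are arbitrarily small $\sigma>0$ with the following property. For some $m$ and all small enough $\Delta$, there is an $(\varepsilon,\sigma)$-scheme of size $m$ that takes at most $(1+\gamma)\ln(1/\sigma)/\lambda$ rounds.*

Uniformity comes from the next lemma, proved in Subsection 2.2.

**Lemma 3** *For $\varepsilon\le1/2$, an $(\varepsilon^2,\sigma)$-scheme yields a uniform $(2\varepsilon,2\sigma/\varepsilon)$-scheme with the same size and number of rounds.*

For the theorem it is enough to obtain the factor $1+O(\gamma)$. Choose $\varepsilon$ small in terms of $\gamma$, and $\sigma$ small in terms of both. Using the two lemmas and rounding the estimates, we get a uniform $(\varepsilon,\sigma)$-scheme $\mathcal A$ that takes $(1+O(\gamma))\ln(1/\sigma)/\lambda$ rounds. It has a constant size $m$ and a constant number $L$ of possible outputs per player.

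We can run $\mathcal A$ on independent strengths from any continuous distribution $F$, and it then estimates the quantile $F(\theta)$. Let $g$ be a median of $F$ and let $D=D(F)=\mathrm E|\theta-g|$. Let $F'$ be the law of a player's strength given its output. Since a median minimizes the mean distance, $\mathrm E[D(F')]\le D$. We claim that there is a set of *good* outputs with
$$\Pr[\text{good}]\ge1-O(\varepsilon),\qquad \mathrm E[D(F');\text{good}]\le4\sigma D/\varepsilon^3. \tag{1}$$

To see this, let $H=F^{-1}$. Markov's inequality gives $|H-g|\le D/\varepsilon$ on $[\varepsilon,1-\varepsilon]$. Let $V$ consist of those $v\in[2\varepsilon,1-2\varepsilon]$ with $|H(u)-H(v)|\le|u-v|D/\varepsilon^2$ for all $u\in[\varepsilon,1-\varepsilon]$. By the Hardy–Littlewood weak-type inequality for the measure $dH$ on that interval, $V$ has measure $1-O(\varepsilon)$. For $v\in V$ and every $u\in[0,1]$,
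$$|H(u)-H(v)|\le|u-v|\left(\frac{|H(u)-g|}{\varepsilon}+\frac D{\varepsilon^2}\right).$$
Call an output good if it is an estimate within $\sigma/\varepsilon$ of some $v\in V$, and in that case guess $\theta=H(v)$. Markov's inequality gives the first part of (1). By uniformity, the factor $|u-v|$, restricted to good outputs, has mean at most $2\sigma/\varepsilon$ for each $u$. Integrating over $u$ gives the second part.

Now iterate $j$ times. Start from the uniform law $F_0$, and let $F_i$ be the law of a player's strength given its first $i$ outputs. Reject the player if more than $\gamma j$ outputs are not good, and otherwise return the median of $F_j$. Summing (1) over the $2^j$ patterns of good outputs gives
$$\Pr[\text{reject}]\le2^j(O(\varepsilon))^{\gamma j}\le5^{-j},\qquad \mathrm E[D(F_j);\text{accept}]\le2^j(4\sigma/\varepsilon^3)^{(1-\gamma)j}\le\sigma^{(1-2\gamma)j}.$$

To implement iteration $i$, run $M=jm(20L)^j$ independent copies of the scheme for $i-1$ iterations in parallel. Players that have the same label in different copies and the same outputs are independent, with the same law $F_{i-1}$. Split them into batches of size $m$, run $\mathcal A$ on each batch, and reject the leftovers. Given a player's outputs, being left over is independent of its strength, so the laws $F_i$ are unchanged. Leftovers add at most $jmL^j/M=20^{-j}$ to the rejection probability.

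The result is a $(4^{-j},\sigma^{(1-2\gamma)j})$-scheme of size $mM^j=\exp(O(j^2))$. Apply Lemma 3 with parameter $2^{-j}$, and take the least $j$ with $2^{j+1}\sigma^{(1-2\gamma)j}\le1/G$. This proves Theorem 1.

### 2.1. Proof of Lemma 2

We may replace each strength by its normalized rank $(r-\frac12)/m$, as this changes it by at most $1/\sqrt m$ in expectation. Assume $\gamma\le1/4$. We choose
$$R,\quad1/\alpha,\quad K,\quad1/\beta,\quad1/\xi,\quad m\ (\text{even}),\quad1/\Delta$$
in this order, each large in terms of $\gamma$, $\varepsilon$ and its predecessors.

Consider the $K$-ary tree of depth $R$ whose nodes at depth $i$ partition $[0,1]$ into intervals of length $K^{-i}$. Let $\mu=\lceil(1+2\gamma)\ln K\rceil$. The scheme plays $\lceil(1+\gamma)R\mu\rceil+1$ *periods* of $\lceil1/\lambda\rceil$ regular rounds each, and maintains the exact posterior of $\theta$.

Each player $x$ passes through up to $R$ levels, starting from $J_0(x)=[0,1]$. At level $i$, let $Q_x$ indicate which child of $J_{i-1}(x)$ contains $\theta_x$, or else whether $\theta_x$ lies below or above that interval. Let $q_x$ be the posterior law of $Q_x$ on these $K+2$ ordered values. The player is *active* until some value has probability at least $1-\alpha$. When that period ends, the player adopts this value as $J_i(x)$ and moves on if it is a child. Otherwise the player is *lost*.

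The *record* of a player lists what happened to it at the end of each period and says whether it is now active. The number of possible records depends only on $\gamma,R,K$. At the end of each period, players whose record is shared by fewer than $\beta m$ players also become lost. Lost and finished players keep playing.

Let $p_x$ be the posterior law of the leaf containing $\theta_x$. Two players $x,y$ are *compatible* if they have the same record and the joint posterior of their leaves is within total variation $\xi$ of both $p_x\otimes p_x$ and $p_y\otimes p_y$. Each regular round is a maximal matching of compatible pairs. The following lemma, proved in Subsection 2.3, makes these matchings almost perfect.

**Lemma 4** *Extra rounds can be inserted so that at most $\xi m$ players are unmatched in each regular round. With probability at least $1-\varepsilon/4$, there are at most $1/\lambda$ extra rounds in total.*

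If more extra rounds are needed, we stop and reject everybody. We analyze the process without this cutoff.

**One game.** Let $x$ play $y$, and let $z$ be an endpoint of a leaf. Let $\ell_x$ be the posterior probability that $\theta_x<z$, let $h_x=\ell_x(1-\ell_x)$, and let $V_x$ be the conditional variance of the value of $\ell_x$ after the round. Put $B=\mathbf 1[\theta_y<z]-\mathbf 1[\theta_x<z]$. The outcome $Y$ for $x$ satisfies $\mathrm E[BY]=\Delta\Pr[B\ne0]\ge\Delta(2h_x-\xi)$, and $|\mathrm EB|\le\xi$. Hence
$$2\Delta(h_x-\xi)\le\mathrm{Cov}(B,Y)\le\sqrt{V_x}+\sqrt{V_y}.$$
The same holds with $h_y$, so
$$V_x+V_y\ge\Delta^2\big(2\max(h_x,h_y)^2-\xi\big). \tag{2}$$

**The length of a level.** Condition on the history at the start of a period. Let $S$ be the set of players with a given active record, so $|S|\ge\beta m$. From now on its members play only each other. Let $N$ count the pairs consisting of a player of $S$ and a regular round in which it is still active at this level. We show that
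$$\lambda\,\mathrm EN\le(\mu-1)|S|. \tag{3}$$

Let $d_x=1-\sum_cq_x(c)^2$, and reveal the games of a round one at a time. Within a round, posterior probabilities change only by factors $1+O(m\Delta)$. So when active players $x,y\in S$ meet, each of the events $Q_x>Q_y$ and $Q_x<Q_y$ has probability at least $(d_x+d_y)/4-2\xi$. The outcome has mean $\Delta$ on the first event and $-\Delta$ on the second. By Pinsker's inequality, the game gives at least $\lambda(d_x+d_y)-2\xi\Delta^2$ nats about $(Q_x)_{x\in S}$.

The entropy of this vector is at most $|S|\ln(K+2)$. The error terms and the unmatched players contribute $O(\xi mR\ln K)\le|S|$. Summing over the pairs counted by $N$, we obtain
$$\lambda\,\mathrm E\sum d_x\le|S|(\ln(K+2)+1). \tag{4}$$
This bounds the number of pairs with $\max_cq_x(c)<\gamma$, since they have $d_x\ge1-\gamma$.

For the other pairs we use a bounded potential. Given a law $q$, let $l_c$ and $r_c$ be its masses below and above $c$, and define
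$$\Psi(q)=\sum_c\max(\phi_c,0)^2,\qquad\phi_c=q(c)-\frac\gamma2+\frac\gamma4(l_c^2+r_c^2).$$
Each term is convex in $q$, and $0\le\Psi\le1$ because $\phi_c\le q(c)$. Thus $\sum_{x\in S}\Psi(q_x)$, with $Q_x$ kept at the present level, is a submartingale bounded by $|S|$.

Suppose $x$ plays $y$ and $\gamma\le q_x(c)<1-\alpha$. Then $\phi_c\ge\gamma/4$ for both players, and one endpoint $z$ of $c$ has $h_x\ge\alpha\gamma/2$. By Jensen's inequality and (2), the two terms for $c$ grow in expectation by at least
$$\frac{\gamma^2}8(V_x+V_y)\ge\frac{\gamma^2\Delta^2}8\left(\frac{\alpha^2\gamma^2}2-\xi\right).$$
The expected number of these pairs is therefore $O_{\alpha,\gamma}(|S|/\lambda)$, with a constant independent of $K$. Together with (4), this proves (3).

**Most players keep pace.** Let $X$ be a uniformly random player, and let $\tau_i$ be the number of periods it spends at level $i$. Given the history and the record of $X$, this player is uniform among those with that record. By (3), at the start of any period, the expected remaining number of periods at its current level is at most $\mu$.

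Conditioned on the start of level $i$, we thus have $\mathrm E\tau_i\le\mu$ and $\mathrm E\tau_i^2\le2\sum_{k\ge0}\mathrm E[\tau_i-k;\tau_i>k]\le2\mu^2$. By Kolmogorov's inequality, except with probability $2/(\gamma^2R)$,
$$\tau_1+\dots+\tau_i\le(i+\gamma R)\mu\quad\text{for all }i\le R.$$
Each decision is wrong with probability at most $\alpha$, and rare records account for probability $O_{\gamma,R,K}(\beta)$. So with probability at least $1-\varepsilon/4$, player $X$ completes every level $i$ *on time*, meaning at least $(R-i)\mu$ periods before the end.

**Posterior tails.** Consider the set $S$ of players that adopt a given interval $J_i$ at a given time. They subsequently play only each other. Fix an endpoint of $J_i$, and now let $\ell_x$ be the posterior probability that $\theta_x$ lies beyond it. The function $\psi(\ell)=\ell^{1/3}(1-\ell)^{2/3}$ is concave, with $\psi''=-\frac29\psi/h^2$ for $h=\ell(1-\ell)$.

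For a matched pair with $h_x,h_y\ge\xi^{1/4}$, the two values of $h$, and those of $\psi$, have ratios tending to $1$ as $\xi\to0$. Taylor's formula and (2) show that $\psi(\ell_x)+\psi(\ell_y)$ is multiplied in expectation by at most $1-\Delta^2/10=1-0.4\lambda$. The remaining players contribute only $O(\xi^{1/12}m)$ to $\sum_{x\in S}\psi(\ell_x)$, and no observation increases any term in expectation. Iterating and summing over the sets $S$, we find that at the end
$$\mathrm E[\psi(\ell_X);\ X\text{ completes level }i\text{ on time}]\le2K^{-0.4(R-i)}.$$

The martingale $\ell_X$ was at most $\alpha$ when the decision was made, so it ends above $1/2$ with probability at most $2\alpha$. Also, $\ell\le4\psi(\ell)^3$ for $\ell\le1/2$. Hence, outside a further event of probability $\varepsilon/4$, the final posterior mass outside $J_i(X)$ is at most $CK^{-(R-i)}$ for every $i$, where $C=C(R,\varepsilon)$. The posterior mean distance of $\theta_X$ from the midpoint of $J_R(X)$ is then at most
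$$K^{-R}+\sum_{i=1}^RK^{-(i-1)}\cdot CK^{-(R-i)}\le K^{-(R-2)}.$$

Estimate each player by its posterior median, and accept it if the posterior mean error is at most $K^{-(R-2)}$. This gives an $(\varepsilon,\sigma)$-scheme with $\sigma=2K^{-(R-2)}$. It takes $(1+O(\gamma))\ln(1/\sigma)/\lambda$ rounds, and rescaling $\gamma$ proves the lemma.

### 2.2. Proof of Lemma 3

Draw $s$ uniformly from $[0,\varepsilon]$, and regard a player of strength $u$ as having strength $s+(1-\varepsilon)u$. Independently with probability $\varepsilon$, reject each player and substitute a dummy whose known strength is uniform on $[0,1]\setminus[s,s+1-\varepsilon]$. Games involving dummies can be simulated.

Given $s$, the new strengths are independent and uniform. Run the given scheme, map its estimates back, and clip them to $[0,1]$. Conditioned on $\theta_x=u$ and on $x$ not being replaced, the new strength of $x$ has density at most $1/\varepsilon$ and is independent of the others. Both bounds follow.

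### 2.3. Proof of Lemma 4

Let $\mathbf 1_{x,c}$ indicate that $\theta_x$ lies in leaf $c$, and take $\zeta$ small in terms of $\xi$ and the earlier constants. We perform a *poll* whenever some sum $Z=\sum_xa_x\mathbf 1_{x,c}$ with $a\in[-1,1]^m$ has posterior variance above $\zeta m^2$.

Suppose no such sum exists. Fix leaves $c,c'$, and let $C$ be the matrix of covariances $\mathrm{Cov}(\mathbf 1_{x,c},\mathbf 1_{y,c'})$. By Cauchy–Schwarz, $a^{\top}Ca'\le\zeta m^2$ for all $a,a'\in[-1,1]^m$. Substituting the two centered indicator vectors and taking expectations gives $\sum_{x,y}C_{xy}^2\le\zeta m^2$. So all but $O_{K,R,\xi}(\zeta m^2)$ pairs have leaves within total variation $\xi/2$ of independence.

Group the players by record and by their place in a $\xi/4$-net for $p_x$. The number of groups does not depend on $\zeta$ or $m$. Any two unmatched players in one group form an exceptional pair, so at most $\xi m$ players are unmatched.

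To perform a poll, let $v_x=(2\,\mathrm{rank}(x)-m-1)/(m-1)$. By approximation in $L^1$, there is a polynomial $P(v)=\sum_{k\le r}P_kv^k$, independent of $m$, with $\sum_x|P(v_x)-\mathbf 1_{x,c}|\le\zeta m/2$ for all large $m$. Play $r$ independent uniformly random perfect matchings, each for $\lceil\kappa/\Delta^2\rceil$ rounds. Let $Z_{x,i}$ be the average outcome of $x$ in matching $i$, divided by $\Delta$. For fixed $\theta$ and $x\ne y$,
$$\mathrm EZ_{x,i}=v_x,\qquad\mathrm EZ_{x,i}^2\le1+1/\kappa,\qquad\mathrm E[Z_{x,i}Z_{y,i}]=v_xv_y+O_\kappa(1/m).$$
Thus $\sum_xa_x\sum_kP_k\prod_{i\le k}Z_{x,i}$ estimates $Z$ with bias at most $\zeta m/2$ and variance $O_{P,\kappa}(m)$. Its mean squared error is at most $\zeta m^2/2$ for large $m$.

The updated posterior mean of $Z$ therefore has variance at least $\zeta m^2/2$. By Cauchy–Schwarz, the submartingale $\sum_{x,c}p_x(c)^2\le m$ gains at least $\zeta m/2$ in expectation. So the expected number of polls is at most $2/\zeta$, and with probability $1-\varepsilon/4$ there are at most $8/(\zeta\varepsilon)$. Choosing $\kappa$ small enough, before $m$, proves the lemma.

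## 3. Round-Optimal Ranking

We now rank $n$ players in $T=\lfloor(4+4b+\eta)\ln n/\Delta^2\rfloor$ rounds. Let $\gamma=1/k$, where $k$ is a power of two that is large in terms of $\eta$. Fix $\Delta$ small enough for Theorem 1, and let $n\to\infty$.

Let $A$ be a power of two with $\ln A\sim(\ln\ln n)^{1.2}$, and let $G=A^k$. Let $m$ be the size of the scheme in Theorem 1, and put $w_*=\lceil\exp((\ln\ln n)^{2.5})\rceil$. Every fixed power of $mG\ln n$ is $o(w_*)$. A quantity is *negligible* if it is at most $A^{-c}$ for a constant $c>0$, and it remains so when multiplied by a power of $\ln n$.

Let $w_0$ be the least power of two above $n$, and set
$$w_{i+1}=w_iA^4/G,\qquad W_i=A^2w_i.$$
Let $I=o(\ln n)$ be the last index with $w_I\ge Aw_*$. The mechanism has stages $0,\dots,I$.

Players belong to the *pack*, which initially contains everybody, until they leave it for good and become *seekers*. Pack members occupy slots $1,2,\dots$ in our current guess at their order, weakest first. All other integer slots hold dummies, which are ordered by slot and are weaker or stronger than all real players. Dummies are treated as members, except that their games are simulated and they never leave or change order. In stage $i$, a *block* is an interval $(jW_i,(j+1)W_i]$ of slots.

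In a stage $i<I$, write $w=w_i$, $W=W_i$ and $a=Aw$. The pack takes these steps.

1. Each member picks uniformly one of the $A$ windows $(ja,ja+W]$ containing its slot. Those picking window $j$ form *chunk* $j$. Windows containing only dummies are ignored.
2. Each chunk is split randomly into groups of size $m$, and leftovers are rejected. Each group runs the scheme of Theorem 1. Chunk $j$ rests in rounds congruent to $j$ modulo $k$.
3. A member leaves if it is rejected or its estimate is outside $(8/A,1-8/A]$. The others form *pools*, according to their chunk and the interval of length $A/G$ containing their estimate.
4. In one further round, any two pools with overlapping windows are compared by the majority of $\lceil\ln^2n\rceil$ games between random members. Other pools are compared by the positions of their windows. New slots are assigned by sorting the pools by their numbers of wins.

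Stage $I$ fills the remaining rounds, and slots no longer change. Its step $\nu=1,2,\dots$ takes two rounds, in which each block meets the blocks $\nu$ places above and below it through uniformly random perfect matchings. Each game is independently cancelled with probability $\gamma$, and its players then rest. Cancelled games and games against departed players have outcome $0$. Let $U_\nu$ and $L_\nu$ be a member's total outcomes so far against higher and lower blocks. It leaves as soon as $U_\nu\ge h$ or $L_\nu\le-h$, where $h=\ln A/\Delta$.

Departures shift the slots, so we keep increasing maps $\Gamma_i$ from slots to a fixed axis. The map $\Gamma_0$ is the identity. If $f_j$ players leave from slots at most $jW_i$ in stage $i$, we set $\Gamma_{i+1}(jW_i-f_j)=\Gamma_i(jW_i)$ and interpolate linearly. The estimate $g_x$ of a member is $\Gamma_i$ of its slot, and is frozen when it leaves. The *referees* for a point $z$ are the resting members and dummies in the block containing $\Gamma_i^{-1}(z)$.

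A player leaving in stage $i$ starts with the weight function $u(y)=1/(W_i+|y-g_x|)$ on $[0,2n]$. The *landmarks* of stage $j$ are the odd multiples of $128W_j$. The landmarks of the current stage that a seeker has not yet used cut the line into *gaps*. In each round, except those of Step 4, the seekers act one at a time as follows.

1. Draw $\omega$ uniformly from $[\frac12-\gamma,\frac12+\gamma]$, and find the gap containing the $\omega$-quantile of $u$.
2. Choose an endpoint $z$ of this gap at random, so that the expected fraction of weight below $z$ is $\omega$. Play a uniformly random free referee for $z$.
3. Given the outcome $Y$, multiply $u(y)$ by $\sqrt{1+\Delta Y}$ for $y\ge z$ and by $\sqrt{1-\Delta Y}$ for $y<z$.

The pack ignores these games. If more than $\gamma W_i/4$ seekers choose the same landmark in a round of stage $i$, the mechanism *jams* and fails. Otherwise, at the end it sorts the players by their estimates, using $g_x$ for members and the median of $u$ for seekers.

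**Theorem 5** *For every $\eta\in(0,1)$ there is $\Delta_0>0$ such that the following holds for every fixed $\Delta\le\Delta_0$ and $b\in[0,1]$. The mechanism takes at most $(4+4b+\eta)\ln n/\Delta^2$ rounds, and for every true order it achieves*
$$\mathrm{err}_d\le n^{1-b-\eta/8},\qquad d=\exp((\ln\ln n)^3),$$
*with probability $1-o(1)$ as $n\to\infty$.*

The next lemma, proved in Subsection 3.1, collects what we need from the pack.

**Lemma 6** *There are positions $\mathrm{pos}(x)\in[0,2n)$, nondecreasing in strength, and an event $\mathcal E$ of probability $1-o(1)$, both determined by the true order and the run of the pack. For some negligible $\varepsilon$, statements (a) and (b) hold on $\mathcal E$, and (c) holds as well.*

*(a) Players whose true ranks differ by $D\ge W_I$ have positions at least $D/2$ apart. An interval of length $L\ge W_I$ contains the positions of at most $\varepsilon L$ seekers. An interval of length $L\ge W_i$ contains the estimates $g_x$ of at most $\varepsilon L$ players who leave in stage $i$.*

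*(b) Whenever seekers play in stage $i$, each point $z$ has at least $\gamma W_i/2$ referees, and different landmarks have disjoint referees. All but an $\varepsilon$ fraction of them are weaker than every player with position above $z+8W_i$ and stronger than every player with position below $z-8W_i$.*

*(c) For each player $x$ and each round $t$ of a stage $i$,*
$$\mathrm E\big[|g_x-\mathrm{pos}(x)|+W_i;\ \mathcal E,\ x\text{ leaves in round }t\big]\le n^{1+O(\gamma)}e^{-\lambda t}.$$
*Moreover, $\Pr[\mathcal E,\ x\text{ stays},\ |g_x-\mathrm{pos}(x)|>d/5]\le n^{1+O(\gamma)}e^{-\lambda T}$.*

We also need the following fact, proved in Subsection 3.2.

**Lemma 7** *Conditioned on any run of the pack in $\mathcal E$, the mechanism jams with probability $o(1)$.*

Each stage before the last takes $(1+O(\gamma))\ln G/\lambda$ rounds and shrinks $W_i$ by the factor $G^{1-4\gamma}$. So stage $I$ begins before round $T$, and
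$$W_i\le n^{1+O(\gamma)}e^{-\lambda t} \tag{5}$$
holds in every round $t$ of a stage $i<I$, and in the first round of stage $i=I$.

Fix a run of the pack in $\mathcal E$ and a seeker with position $p$. Call a landmark of stage $i$ *ambiguous* if it is within $8W_i$ of $p$. The seeker uses at most one ambiguous landmark per stage, and no game multiplies a ratio of weights by more than $2$.

Suppose an unambiguous landmark separates $y$ from both $p$ and $y'$. By Lemma 6(b), the game multiplies $u(y)/u(y')$ by a factor whose mean is at most
$$\sqrt{1-\Delta^2}+O(\varepsilon)\le1-2\lambda(1-\gamma). \tag{6}$$
This suggests the potential
$$\Phi=4^{-\#\{\text{ambiguous landmarks used}\}}\cdot\frac{\text{weight outside the gap containing }p}{u(p)}.$$

We claim that the chosen landmark separates from $p$, in expectation, at least a $\frac12-2\gamma$ fraction of the weight outside the gap of $p$. If the chosen gap does not contain $p$, the expected separated fraction of the total weight is $\omega$ or $1-\omega$, and the claim holds. Otherwise, let $l,q,r$ be the fractions of weight below, inside and above this gap. The expected separated fraction is
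$$\frac{l(1-\omega-r)+r(\omega-l)}q=\frac{l+r}2+\frac{(l-r)(l-r+1-2\omega)}{2q}.$$
For $q\ge\frac12$ the last term is at least $-2\gamma(l+r)$. For $q<\frac12$ it is negative only if $|l-r|\le2\gamma$. In that case the left side is at least $\min(l,r)\ge(\frac12-2\gamma)(l+r)$. This proves the claim.

Retiring a landmark only enlarges gaps, and using an ambiguous one at least halves $\Phi$. By (6), each game therefore multiplies $\Phi$ by at most $1-\lambda(1-O(\gamma))$ in expectation.

There are two additive contributions to $\Phi$. When the player leaves in stage $i$, its potential starts at $O(\ln n)(W_i+|g_x-p|)$. When a stage $j$ ends, the gaps are redefined, and the numerator gains at most the weight of the old gap. That gap has length $O(TW_j)$. For $y$ in it, the ratio $u(y)/u(p)$ starts at $O(T)$, and with the prefactor in $\Phi$ it is a supermartingale. So the expected gain is $O(T^2W_j)$.

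Now average over the pack. By (5) and Lemma 6(c), the expected contribution in round $t$ is at most $n^{1+O(\gamma)}e^{-\lambda t}$. Since $\lambda T=O(\ln n)$ and seekers skip only $I$ rounds, the final potential satisfies
$$\mathrm E[\Phi;\ \mathcal E,\ x\text{ leaves},\ \text{no jam}]\le n^{1+O(\gamma)}e^{-\lambda T}.$$

If the final median is more than $d/5$ from $p$, it lies outside the gap of $p$. The weight outside that gap is then at least the weight inside, which is at least $u(p)/2$ because landmarks are integers. Hence $\Phi\ge4^{-I-1}/2=n^{-o(1)}$.

Combining this with Lemma 6(c), and excluding the events $\neg\mathcal E$ and a jam, the expected number of players whose estimate is more than $d/5$ from their position is at most
$$n^{2+O(\gamma)}e^{-\lambda T}=n^{1-b-\eta/4+O(\gamma)}.$$
By Lemma 6(a), any two other players with true ranks more than $d$ apart are ordered correctly. Markov's inequality and Lemma 7 now prove Theorem 5.

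For almost all players, the tolerance $d$ can be removed.

**Corollary 8** *For every $\eta>0$ and every fixed $\Delta$ that is small enough in terms of $\eta$, some mechanism with at most $(4+\eta)\ln n/\Delta^2$ rounds achieves $\mathrm{err}_0=o(n)$ with probability $1-o(1)$.*

To see this, apply Theorem 5 with $b=0$ and a smaller $\eta$, and cut the output into segments of length $\lceil d^2\rceil$. Sort each segment by the network of Batcher (1968), which has depth $O(\ln^2d)$, deciding each comparison by a majority of $O(\ln d/\Delta^2)$ games. This takes $o(\ln n)$ rounds, and each segment is sorted correctly with probability $1-o(1)$.

Discard the missorted segments, those containing a player removed in the definition of $\mathrm{err}_d$, and the strongest $\lceil d\rceil$ players of every other segment. With probability $1-o(1)$, only $o(n)$ players are discarded. If a remaining player were stronger than one in a later segment, the strongest player of its own segment would exceed the latter by more than $d$ ranks, which is impossible.

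### 3.1. Proof of Lemma 6

At the start of stage $i$, let $r(x)$ be the true rank of $x$ within the pack, $s(x)$ its slot, and $e(x)=|r(x)-s(x)|$. For dummies, $r=s$. The event $\mathcal E$ says that all concentration bounds below hold. There are polynomially many of them, and each fails with probability $n^{-\omega(1)}$. We maintain three invariants, all trivial for $i=0$.

- (I1) For each threshold $z$, at most $w_i$ members have $r\le z<s$. The same then holds for $s\le z<r$.
- (I2) Among any $w_*$ consecutive ranks, all but a negligible fraction have $e\le w_i$.
- (I3) For each $x$, $\mathrm E[e(x);\ x\text{ is in the pack, no bound has failed}]\le w_i$.

Consider a stage $i<I$, and put $v=WA/G$, so that $w_*\le v=w_{i+1}/A$.

**Chunks.** By Chernoff bounds, each chunk has $N=(1+o(1))W/A$ members. Let $q(x)$ be the quantile of $x$ in its chunk, and call $x$ *central* if $q(x)\in[4/A,1-4/A]$. By (I1), at most $2a+w$ occupants of window $j$ have rank at most $ja+2a$, and similarly at the top. Central members therefore have ranks in $(ja+2a,\,ja+W-2a]$. By (I2), any $L\ge w_*$ consecutive ranks in this range contain $(1+o(1))L/A$ members of the chunk. Thus central members $x,y$ satisfy
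$$|r(x)-r(y)|\le2W|q(x)-q(y)|+w_*. \tag{7}$$

For a pool $P$, let $\rho(P)$ be the rank of the chunk member whose quantile is nearest the midpoint of the pool's interval. For $x\in P$, let $\rho(x)=\rho(P)$. Write $\delta_x$ for the distance between $q(x)$ and the estimate returned by the scheme. For a pooled player,
$$\begin{cases}|r(x)-\rho(x)|\le2W\delta_x+2v&\text{if }x\text{ is central},\\ |r(x)-\rho(x)|\le e(x)+W\ \text{ and }\ \delta_x\ge4/A&\text{otherwise.}\end{cases} \tag{8}$$

**Concentration.** Fix the chunks, and let $\ell=\lceil\ln^2n\rceil$. Spread each quantile uniformly over its cell of length $1/N$. Even after $\ell$ other groups are exposed, the quantiles of the companions of $x$ are within total variation $O(\ell m^2/N)=o(1/G)$ of independent uniform variables. Since the scheme is uniform, $x$ is rejected with negligible probability and
$$\mathrm E[\delta_x;\ x\text{ is accepted}]\le2/G. \tag{9}$$
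Suppose each player in some set has an event, determined by its output, whose probability is at most $p_x$ under any such exposure. Exposing groups in turn bounds the $\ell$-th moment of the number of these events by $(\sum p_x+\ell m)^\ell$. So this number is at most $2(\sum p_x+\ell m)$ with probability $1-2^{-\ell}$. We use this for the counts below.

**Departures.** With probability $1-O(1/A)$, a member's slot is at least $20a$ from both ends of its window. If also $e(x)\le w$, then $q(x)\in[9/A,1-9/A]$, and $x$ leaves with negligible probability. So a negligible fraction of any $w_*$ consecutive ranks leaves. The same holds for every block, since by (I1) all but $2w$ of its occupants have ranks in it.

**Pools.** By (9), members with quantiles in the middle half of a pool's interval join that pool except with negligible probability. So each pool has at least $NA/(4G)$ members. This is enough to play its $O(G)$ rivals in one round.

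A member whose quantile is at distance $y\ge A/G$ from the interval joins with probability at most $2/(Gy)$. Only $O(N\ln G/G)$ such members join. By (7), all but a negligible fraction of $P$ thus have ranks within $4v$ of $\rho(P)$.

Pools whose values of $\rho$ differ by more than $8v$ are therefore compared correctly. If $\rho(P)>\rho(P')+16v$, then $P$ beats $P'$ and every pool that $P'$ beats. Hence the new order agrees with $\rho$ on differences above $16v$.

**The new order.** Say that a pooled player *crosses* $z$ if $r(x)$ and $\rho(x)$ lie on opposite sides of $z$. By (8) and (9), a central player at rank distance $D\in[4v,W]$ from $z$ crosses with probability $O(W/(GD))$, and more distant central players cannot cross. A noncentral player is pooled with probability at most $A/G$. By (I1), only $O(W)$ players have a slot and rank that allow them to cross. Altogether, $O(v+W\ln G/G)=O(v)$ players cross any threshold.

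If $y$ is weaker than $x$ but placed after it, then $\rho(y)\ge\rho(x)-16v$. So either $y$ crosses $\rho(x)-17v$, or its rank is between that threshold and $r(x)$. With the symmetric statement, this bounds the new displacement:
$$e'(x)\le|r(x)-\rho(x)|+O(v).$$
By (8), (9) and (I3), its mean is $O(v)$, which gives (I3) for the next stage. It is $O(v)$ unless $\delta_x>A/G$, an event of probability at most $2/A$. As few players leave, this gives (I2), with a bound that does not deteriorate between stages.

For (I1), take the shortest prefix of the new order containing all players with $\rho\le z$. Its members have $\rho\le z+16v$, so it differs in $O(v)$ players from the set of remaining players with $r\le z$. This gives (I1), as $O(v)\le w_{i+1}$.

**The last stage.** Until an $A^{-1/2}$ fraction of some block has left, a random opponent is present and has its rank in its own block with probability $1-o(1)$. Suppose the rank of $x$ is outside the opposing block. Let $\chi=1$ if it is above that block and $\chi=-1$ otherwise. Then $\mathrm E[\chi Y]\ge(1-2\gamma)\Delta$, and Hoeffding's lemma gives
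$$\mathrm Ee^{-\Delta\chi Y}\le e^{-2\lambda(1-4\gamma)}. \tag{10}$$
This remains true after exposing the games of $\ell$ other members of the block of $x$.

For a member whose rank is in its own block, $e^{\Delta U_\nu}+e^{-\Delta L_\nu}$ is thus a supermartingale that starts at $2$ and is at least $A$ on departure. Taking products, any $j\le\ell$ such members of a block all leave with probability at most $(2/A)^j$. The moment bound shows that only an $O(1/A)$ fraction of each block ever leaves.

Now suppose the rank of $x$ lies $j\ge0$ blocks above its slot; the other case is symmetric. Let $\Sigma_\nu$ be the sum of $\chi Y$ over its games against higher blocks up to step $\nu$, omitting step $j$. It equals $-U_\nu$ if $j=0$, $U_\nu$ if $\nu<j$, and $U_{j-1}-(U_\nu-U_j)$ otherwise. If $x$ leaves at step $\nu$, then $L_\nu\le-h$ or $\Sigma_\nu\le h+1$. By (10), this has probability
$$O(A)\,e^{-2\lambda(1-4\gamma)\nu}. \tag{11}$$
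If $j>T$ and $x$ never leaves, then $\Sigma_\nu<h$ at the last step, so (11) applies again.

**Positions.** Each block loses a negligible fraction per stage, so all slopes of all $\Gamma_i$ lie in $[1,1+o(1)]$. For any player $x$, let $\varphi_i(x)$ be $\Gamma_i$ applied to the number of real pack members at the start of stage $i$ that are no stronger than $x$. Set $\mathrm{pos}=\varphi_I$.

If this number lies in $[jW_i,(j+1)W_i)$, then by (I1) the corresponding number in the next stage is within $W_i+w_i$ of $jW_i-f_j$. Hence $|\varphi_{i+1}-\varphi_i|\le5W_i$, and
$$|\mathrm{pos}-\varphi_i|\le6W_i. \tag{12}$$

Part (a) follows from the bounds on departures and slopes, as there are $o(\ln n)$ stages. For (b), Chernoff bounds give the number of referees. All but $2w_i$ of them have ranks in their block, and so have $\varphi_i$ within $2W_i$ of $z$. Now use (12).

For (c), we have $|g_x-\mathrm{pos}(x)|\le2e(x)+6W_i$. The first bound follows from (I3) and (5), together with (11) in the last stage. A remaining member with error above $d/5$ is displaced by more than $T$ blocks, so the second bound follows from (5) and (11). This proves the lemma.

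### 3.2. Proof of Lemma 7

Fix a round of stage $i$ and a landmark $z$. Let $L=256(T+1)W_i$ bound the length of a gap, and let $B=[z-L,z+L]$. We may assume $B$ meets $[0,2n]$. A seeker chooses $z$ with conditional probability at most $1/(2\gamma)$ times the fraction of its weight in $B$.

At most $6\varepsilon L=o(W_i)$ seekers have positions within $3L$ of $z$. For any other seeker $x$, let $D_x=|\mathrm{pos}(x)-z|$, and let $M_x$ be the middle third of the segment between these points. By Cauchy–Schwarz, the fraction of its weight in $B$ is at most
$$R_x=\frac1{|M_x|^2}\int_B\int_{M_x}\frac{u(y)}{u(y')}\,dy'\,dy .$$

A landmark separating $y\in B$ from $y'\in M_x$ has $\mathrm{pos}(x)$ on the side of $y'$. If it is ambiguous and belongs to stage $j$, then $8W_j\ge D_x/3$. Distinct landmarks of such stages are more than $5D_x$ apart, and different stages share no landmarks. So at most one separating landmark is ever ambiguous. Let $\tilde R_x$ equal $2R_x$ until that landmark is used, and $R_x$ afterwards. By (6), $\tilde R_x$ is a supermartingale.

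If $x$ left in stage $j$, the initial value of $R_x$ is at most
$$3\int_B\left(\frac1{D_x}+\frac1{W_j+|y-g_x|}\right)dy .$$
By Lemma 6(a), these values sum to $O(\varepsilon L\ln^2n)=o(W_i)$.

Consider $\prod_x(1+\tilde R_x/(2\gamma))$, stopped at a jam. When $x$ acts in the fixed round, replace its factor by $2$ if it chooses $z$ and by $1$ otherwise. Only one factor changes at a time, so the product is a supermartingale. The number $N$ of these seekers choosing $z$ thus satisfies $\mathrm E2^N\le e^{o(W_i)}$, and $\Pr[N\ge\gamma W_i/8]\le e^{-\Omega(W_i)}$. A union bound over rounds and landmarks proves the lemma.

## 4. A Matching Lower Bound

No mechanism can improve the constant in Theorem 5. The reason has two parts. Limited capacity leaves many players uncertain after the early rounds, and some of these players are then unlucky in the later rounds.

**Theorem 9** *For every $\eta\in(0,1)$ there are $c,\Delta_0>0$ such that the following holds for every fixed $\Delta\le\Delta_0$ and $b\in[0,1]$, and every $0\le d\le n^{o(1)}$. If the true order is uniformly random, any mechanism with at most $(4+4b-\eta)\ln n/\Delta^2$ rounds has $\mathrm{err}_d\ge cn^{1-b}$ with probability $1-o(1)$ as $n\to\infty$.*

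We may assume the mechanism is deterministic and the strengths $\theta_x$ are independent and uniform on $[0,1]$. Put $\varepsilon=\eta/16$ and $b'=\max(b,\varepsilon)$. By adding idle rounds, we may assume there are $T_0$ early rounds followed by $T_1$ late rounds, where
$$T_0=\left\lceil\frac{\max(1-b'-2\varepsilon,0)\ln n}\lambda\right\rceil,\qquad T_1=\left\lceil\frac{2(b'-\varepsilon)\ln n}\lambda\right\rceil .$$

The strengths of the early opponents of $x$ cut $[0,1]$ into intervals. Let $J_x$ be the one containing $\theta_x$, and call $x$ *free* if $|J_x|\ge n^{b'-1}$. We first show that at least $\varepsilon n$ players are free with probability $1-o(1)$. This is immediate if $T_0=0$.

Otherwise, fix an early transcript. A player that is not free lies within $n^{b'-1}$ below an opponent or below $1$. These pointers have no cycles. So the set of $\theta$ with fewer than $\varepsilon n$ free players has volume at most
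$$2^n\big((T_0+1)n^{b'-1}\big)^{(1-\varepsilon)n}.$$
Relative to fair coin tosses, the log-likelihood ratio of the transcript is a sum of at most $nT_0/2$ independent, identically distributed terms with mean $2\lambda(1+O(\Delta^2))$. By Kolmogorov's inequality, it is at most $(1+\varepsilon/2)n\lambda T_0$ with probability $1-o(1)$. The exponential of this bound times the volume above is $n^{-\Omega(n)}$, since
$$(1+\varepsilon/2)(1-b'-2\varepsilon)-(1-\varepsilon)(1-b')\le-\varepsilon/2 .$$
This proves the claim about free players.

Let $D=(2d+1)\ln^2n$. Call $x$ *placed* if its successor $y$ in the output satisfies $|\theta_x-\theta_y|\le D/n$. Write $P$ for the true law. Let $P_x$ be the law in which the late games of $x$ have bias $\Delta/2$ instead of $\Delta$, and let $P_x^0$ be the law in which they are fair coins.

Under $P_x^0$, condition on the whole transcript, the other strengths and $J_x$. Then $\theta_x$ is uniform on $J_x$, so
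$$P_x^0[x\text{ is free and placed}]\le2D/n^{b'}.$$
Under $P_x$, each late game of $x$ adds $(1+O(\Delta^2))\lambda/2$ in expectation to each of $\ln(dP_x/dP_x^0)$ and $\ln(dP_x/dP)$. By Kolmogorov's inequality, with probability $1-o(1)$ both likelihood ratios stay below
$$M=2\exp\big((1+\varepsilon/2)\lambda T_1/2\big)=O\big(\min(n^b,\ n^{b'-\varepsilon/2})\big).$$
It follows that, uniformly in $x$,
$$P_x[x\text{ is free and placed}]\le o(1)+2MD/n^{b'}=o(1). \tag{13}$$

Let $\Lambda_x\le2M$ be the likelihood ratio $dP_x/dP$, stopped when it first reaches $M$. Under $P$, given $\theta$ and the early transcript, it is a martingale starting at $1$. Games in a round are conditionally independent, and a game between $x$ and $y$ contributes $O(M)(\Lambda_x+\Lambda_y)$ to the variance of the sum over free players. That sum thus has variance $O(MnT_1)=o(n^2)$, and it is at least $\varepsilon n/2$ with probability $1-o(1)$.

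On the other hand, by (13),
$$\mathrm E[\Lambda_x;\ x\text{ is free and placed}]\le P_x[\Lambda_x\text{ is stopped}]+P_x[x\text{ is free and placed}]=o(1).$$
So with probability $1-o(1)$, unplaced players contribute at least $\varepsilon n/4$ to the sum. There are therefore at least $\varepsilon n/(8M)$ of them.

Finally, suppose $\mathrm{err}_d=k$, and fix the $k$ removed players. At most $2k+1$ players are removed, followed by a removed player, or last. For any other player $x$, its successor has rank at least $\mathrm{rank}(x)-d$. If that rank exceeds $\mathrm{rank}(x)+2d+1$, the player of rank $\mathrm{rank}(x)+d+1$ must have been removed, and this happens for at most $k$ choices of $x$. With probability $1-o(1)$, consecutive strengths differ by at most $\ln^2n/n$, so all the remaining players are placed. Hence
$$3\,\mathrm{err}_d+1\ge\frac{\varepsilon n}{8M}.$$
The right side tends to infinity and is $\Omega(n^{1-b})$, which proves Theorem 9.
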